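\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\mem}{\mathrm{mem}}

\begin{document}
\title{Memory Requirements for Stochastic Rabin Games with Discounted Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A controller in a turn-based stochastic game may have to satisfy a Rabin condition almost surely while losing at most $\varepsilon$ of its optimal discounted reward. Wen and Topcu characterized the games in which memoryless strategies can do this for every $\varepsilon>0$. We determine how the required memory grows in all games. We use their model, in which actions are randomized and memory is updated deterministically from the visited states. The number of memory states is either bounded or $\Theta(\log(1/\varepsilon))$. A graph condition, checkable in polynomial time from the optimal actions, decides which case holds. The number is always at most $(3+o(1))\log_2(1/\varepsilon)$, and its ratio to $\log_2(1/\varepsilon)$ converges if all states are initial. For at most $n$ states, rewards in $[0,1]$, discount factor $\gamma\ge1/2$ and $\varepsilon\le\min\{1-\gamma,1/64\}$, the worst case is $\Theta(\lambda\min\{\frac1{1-\gamma},1+\frac{\log n}{\log\lambda}\})$, where $\lambda=\log_2(1/\varepsilon)$.
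\end{abstract}

\section{Introduction}

Turn-based stochastic games describe a system that interacts with an adversarial environment under random disturbances. A Rabin condition specifies which infinite behaviors are correct, and a discounted reward ranks the correct ones. The two objectives can conflict. The system then collects reward for a long time and eventually commits to winning. It has to decide when to commit, and this may require memory.

Let $\mem(\varepsilon)$ be the least number of memory states of an $\varepsilon$-optimal almost-sure winning strategy. The main theorem of Wen and Topcu \cite[Theorem~3]{wt} says that $\mem(\varepsilon)=1$ for all $\varepsilon$ exactly when some memoryless almost-sure winning strategy allows an optimal action at every system state. For the remaining games they use a step counter with $O(H\log(H/\varepsilon))$ values, where $H=1/(1-\gamma)$ and rewards lie in $[0,1]$.

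These remaining games differ widely. Consider two system states $u,v$, where $v$ must be visited only finitely often.
\begin{itemize}
\item In the first game, taken from \cite[Fig.~3]{wt}, the system may stay at either state or cross to the other. Only staying at $v$ is rewarded. Memoryless strategies fail for small $\varepsilon$, but two memory states suffice for every $\varepsilon$: leave $u$ only in the first step, and leave $v$ with a small probability at each step.
\item In the second game, the system may toss a coin at either state. This pays $1$ and leads to $u$ or $v$ with equal probability. At $u$ it may instead stay, which pays $0$. Now no move produces an observation that a coin toss could not have produced. Our results show that $\Theta(\log(1/\varepsilon))$ memory states are needed.
\end{itemize}
We show that these are the only two orders of growth, and we identify what separates them.

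\paragraph{Related work.}
The closest work is \cite{wt}. For Markov decision processes (MDPs), Hahn et al.\ \cite{orm,odp} obtain near-optimal discounted reward under $\omega$-regular constraints, and Savas et al.\ \cite{savas} treat reachability constraints. We know of no earlier characterization of bounded memory for the present problem, nor of matching bounds on its memory. Memory bounds for other objectives include those for finite-horizon games \cite{cij}, mean-payoff parity games \cite{dm} and sure constraints \cite{yt}. The dependence of memory on the strategy model is studied in \cite{cdh,mr}.

Several ideas below come from elsewhere. Rare random events serve as a clock in \cite{dm}, where memory updates may be randomized. Letting a deterministic automaton draw randomness from its input is classical in finite-memory statistics \cite{hellman,lr}. Changing strategy after a mistake by the opponent is a standard device, used for example in \cite{yt}. Our worst-case lower bound uses Katona's entropy argument for separating systems \cite{katona}.

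\paragraph{Contribution.}
Our results concern the strategy model of \cite{wt}, whose memory reads states but not actions. Remark~\ref{rem:model} explains the role of this restriction. Rewards lie in $[0,1]$, and $\log$ means $\log_2$.
\begin{enumerate}
\item We give a necessary and sufficient condition for $\mem(\varepsilon)$ to be bounded (Theorem~\ref{thm:main}). If it fails, then $\mem(\varepsilon)=\Theta(\log(1/\varepsilon))$. If moreover all states are initial, then $\mem(\varepsilon)\sim\kappa\log(1/\varepsilon)$ for some $0<\kappa\le3$.
\item We show that $O(n+\log(H/\varepsilon))$ memory states suffice in every $n$-state game when $\varepsilon\le1$. The dependence on $H$ thus drops from linear to logarithmic. A refinement is optimal up to an absolute constant factor when $\gamma\ge1/2$ and $\varepsilon\le\min\{1-\gamma,1/64\}$ (Theorem~\ref{thm:worst}).
\item Given the optimal actions, Algorithm~\ref{alg} tests the condition in polynomial time. When it holds, we give an explicit memory bound, which is tight up to a constant factor for $\gamma=1/2$ (Proposition~\ref{prop:tight}).
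\end{enumerate}

\section{Preliminaries}

\paragraph{Turn-based Rabin game.}
A game $G=(S,S_s,S_e,I,A,T,W)$ has a set $S$ of $n\ge2$ states, split into system states $S_s$ and environment states $S_e$, and a nonempty set $I\subseteq S$ of initial states. The owner of $s$ picks an action $a$ from a finite nonempty set $A(s)$, and the next state has distribution $T(s,a)$. Write $\Post(s,a)$ for its support and $\Post(s)=\bigcup_a\Post(s,a)$. Let $p$ be the least positive transition probability. A state $s$ is \emph{branching} if $s\in S_s$ and $|\Post(s)|\ge2$.

The component $W$ is a list of pairs $(E_i,F_i)$ of sets of states. A set $C\subseteq S$ is \emph{winning} if $C\cap E_i=\emptyset$ and $C\cap F_i\ne\emptyset$ for some $i$, and \emph{losing} otherwise. A run is winning if the states it visits infinitely often form a winning set.

\paragraph{Strategy.}
A finite-memory system strategy $\sigma$ has a memory set $M$, an initial memory $x_0$ and an update function $\rho:S\times M\to M$. At time $t$ it draws an action from a distribution $\sigma(s_t,x_t)$ if $s_t\in S_s$. At every state it sets $x_{t+1}=\rho(s_t,x_t)$. Actions of positive probability are \emph{allowed}. The environment may use any randomized history-dependent strategy.

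\paragraph{Winning strategy.}
We call $\sigma$ \emph{winning from $s$} if the run from $s$ is winning with probability $1$ against every environment strategy. It is \emph{winning} if it is winning from all states of $I$. As in \cite{wt}, we first restrict the game to its almost-sure winning region. Thus \emph{we assume throughout that the system can win almost surely from every state}. There is then a deterministic memoryless strategy $\omega$ that is winning from every state \cite{cah}.

\paragraph{End component.}
Fixing $\sigma$ gives an MDP $G_\sigma$ on the \emph{pairs} $S\times M$, controlled by the environment. A system pair has one move, the mixture prescribed by $\sigma$. An \emph{end component} is a nonempty set of pairs, with a nonempty set of moves at each, that is closed and strongly connected under these moves. Its \emph{projection} is the set of states occurring in it.

\begin{lemma}\label{lem:ec}
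\begin{enumerate}
\item A finite-memory strategy $\sigma$ is winning from $s$ if and only if every end component of $G_\sigma$ reachable from $(s,x_0)$ has a winning projection.
\item If the projection of an end component has no branching state, it is winning.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 is standard \cite{alfaro}. The pairs and moves that recur almost surely form an end component, and the environment can make any reachable end component recur with positive probability.

For part~2, let $C$ be the projection. At each of its states in $C$, let the environment choose uniformly among the actions that the end component uses there. Each system state of $C$ has only one successor. So, whatever the system does, a run from $C$ almost surely visits exactly $C$ infinitely often. By our standing assumption, $C$ is winning. \qed
\end{proof}

\paragraph{Discounted reward.}
Rewards $\mathcal R(s,a,s')$ lie in $[0,1]$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Let $V^*:S\to[0,H]$ be the value of the discounted game without the Rabin condition. The \emph{gap} of an action is
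\[
g(s,a)=V^*(s)-\sum_{s'}T(s,a)(s')\bigl(\mathcal R(s,a,s')+\gamma V^*(s')\bigr).
\]
By the optimality equations \cite{fv}, $0\le g\le H$ at system states, $g\le0$ at environment states, and the set $A^*(s)=\{a:g(s,a)=0\}$ of \emph{optimal actions} is nonempty at every state. Put $\Post^*(s)=\bigcup_{a\in A^*(s)}\Post(s,a)$ and
\[
\delta=\min\bigl(\{1\}\cup\{g(s,a):g(s,a)>0\}\bigr),\quad
\eta=\min\bigl(\{1\}\cup\{-g(s,a):g(s,a)<0\}\bigr).
\]

\paragraph{Loss and $\varepsilon$-optimal strategy.}
The \emph{loss} $w(s,x)\in[0,H]$ of $\sigma$ is $V^*(s)$ minus the expected discounted reward that $\sigma$ guarantees from $(s,x)$. By telescoping, it is the supremum of $\mathbb E\sum_t\gamma^tg(s_t,a_t)$ over environment strategies. With
\[
q(s,x,a)=g(s,a)+\gamma\sum_{s'}T(s,a)(s')\,w(s',\rho(s,x)),
\]
the optimality equations of $G_\sigma$ read
\begin{equation}\label{eq:loss}
w(s,x)=\begin{cases}\sum_a\sigma(s,x)(a)\,q(s,x,a)&\text{if }s\in S_s,\\ \max_aq(s,x,a)&\text{if }s\in S_e.\end{cases}
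\end{equation}
Thus $w$ is the fixed point of a $\gamma$-contraction, and for fixed $\rho$ it is continuous in the action probabilities. The strategy is \emph{$\varepsilon$-optimal} if $w(s,x_0)\le\varepsilon$ for all $s\in S$. Winning strategies approach $V^*$ (\cite[Lemma~1]{wt}, or Lemma~\ref{lem:counter} below), so this is the same as $\varepsilon$-optimality among winning strategies.

\paragraph{Handing over.}
A strategy may contain a disjoint copy of the memory of another strategy $\tau$, on which it behaves as $\tau$. It \emph{hands over} to $\tau$ at a pair $(s,x)$ outside this copy if it acts and updates there as $\tau$ does at $s$ with its initial memory. The loss at that pair is the loss of $\tau$ from $s$. Such a pair lies in no end component, since the run never leaves the copy.

\section{Problem Formulation}

Let $\mem(\varepsilon)$ be the least $|M|$ among winning $\varepsilon$-optimal strategies in a given game. It is nonincreasing in $\varepsilon$. Our first question concerns all games of a given size.

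\begin{problem}\label{p:worst}
How large can $\mem(\varepsilon)$ be in terms of $n$, $\gamma$ and $\varepsilon$?
\end{problem}

The second concerns each individual game. Theorem~3 of \cite{wt} recognizes the special case in which $\mem$ is identically $1$.

\begin{problem}\label{p:each}
Given a game, decide whether $\mem(\varepsilon)$ stays bounded as $\varepsilon\to0$, and find its order of growth if it does not.
\end{problem}

Section~\ref{sec:small} treats Problem~\ref{p:worst}. Section~\ref{sec:bounded} uses the strategies built there to solve Problem~\ref{p:each}.

\section{Near-Optimal Winning Strategies with Small Memory}\label{sec:small}

\paragraph{A counter with negative drift.}
We replace the step counter by a counter that tends to decrease, so that it takes exponentially long to reach its top value. It is driven by the outcomes at branching states. The difficulty is that the meaning of an outcome depends on the previous state, and storing that state would multiply the memory by $n$. We avoid this by adding an offset to the counter before a transition and subtracting another offset after it.

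\begin{lemma}\label{lem:counter}
Let $b,k\ge2$ and $J\ge1$ be integers, and let $z>1$ satisfy $z+z^{1-k}\le2$ and $z^J\ge2H^3/\varepsilon$. There is an $\varepsilon$-optimal strategy that is winning from every state and has at most
\[
J+1+2\lceil\log_bn\rceil\bigl(J+k(b-1)\bigr)
\]
memory states.
\end{lemma}
\begin{proof}
Fix $\pi(s)\in A^*(s)$ for $s\in S_s$. Give the states distinct base-$b$ labels with $d=\lceil\log_bn\rceil$ digits. Let $\Phi$ consist of the $d$ digit functions $\varphi:S\to\{0,\dots,b-1\}$ and their reflections $b-1-\varphi$.

If $s$ is branching, some digit is nonconstant on $\Post(s)$. Its minimizers and its maximizers in $\Post(s)$ are disjoint sets, so one of them has probability at most $1/2$ under $T(s,\pi(s))$. Hence there is $\varphi_s\in\Phi$ whose minimizers in $\Post(s)$ have probability at most $1/2$. Let $\mu_s$ be the minimum of $\varphi_s$ on $\Post(s)$.

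The memory states are the integers $0,\dots,J$ and the symbols $[\varphi,y]$ with $\varphi\in\Phi$ and $1\le y\le J+k(b-1)$. The initial memory is $0$. The \emph{level} of a pair $(s,\ell)$ is $\ell$. The level of $(s,[\varphi,y])$ is $y-k\varphi(s)$, truncated to $[0,J]$. At a pair with state $s$ and level $\ell$, the strategy behaves as follows.
\begin{itemize}
\item If $\ell=J$, it follows $\omega$ and updates to $J$.
\item If $\ell<J$, it updates to $[\varphi_s,\ell+1+k\mu_s]$ when $s$ is branching, and to $\ell$ otherwise. At a system state it plays $\pi(s)$ with probability $1-\xi$ and a uniformly random action with probability $\xi$.
\end{itemize}
The level therefore changes only when the run leaves a branching state at a level $\ell<J$. It becomes $\ell+1$ if the successor minimizes $\varphi_s$, and at most $\max\{0,\ell+1-k\}$ otherwise.

\emph{Winning.} Let $\xi>0$ and consider an end component. If it contains a pair of level $J$, it is an end component of $G_\omega$, so its projection is winning. Otherwise suppose that it contains a branching state. From a pair of maximal level, follow a shortest path in the component to a pair with a branching state. The level is constant along this path. All actions are allowed at its last pair, so the component contains a successor of higher level, a contradiction. Thus there is no branching state, and Lemma~\ref{lem:ec} applies.

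\emph{Loss.} Let $\xi=0$, and let $\ell_t$ be the level at time $t$. For $\nu\le1/2$ we have $\nu z+(1-\nu)z^{1-k}\le1$. Against any environment this gives
\[
\mathbb E[z^{\ell_{t+1}}\mid\text{history up to time }t]\le z^{\ell_t}+1,
\]
where the last term covers truncation at $0$. Hence $\Pr(\ell_t=J)\le(t+1)z^{-J}$. Positive gaps occur only at level $J$, so the loss is at most
\[
\sum_{t\ge0}\gamma^tH(t+1)z^{-J}=H^3z^{-J}\le\varepsilon/2.
\]
By continuity it is at most $\varepsilon$ for small $\xi>0$. \qed
\end{proof}

For $\varepsilon\le1$ we may take $k=3$, $z=3/2$ and
\[
J=J(\varepsilon):=\lceil\log_{3/2}(2H^3/\varepsilon)\rceil\ge2.
\]
With $b=n$, the number of memory states is then at most
\begin{equation}\label{eq:additive}
6n+3J(\varepsilon)-5.
\end{equation}

\paragraph{A matching lower bound.}
The next lemma shows that the factor coming from the digits is necessary. The environment chooses which two states serve as the faces of a coin, and the memory must tell the faces apart at many scales of loss.

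\begin{lemma}\label{lem:worst}
Let $n\ge3$, $\gamma\ge1/2$ and $\lambda=\log(1/\varepsilon)\ge6$. Some game with at most $n$ states has
\[
\mem(\varepsilon)\ge\frac{\lambda}{144}\min\Bigl\{H,\;1+\frac{\log n}{\log\lambda}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $r\ge2$ be largest with $r(r+1)/2\le n$. Then $n<(r+1)(r+2)/2\le r^3$. The game has environment states $1,\dots,r$ and system states $c_{uv}$ for $1\le u<v\le r$. All states are initial. From each of its states, the environment moves to any $c_{uv}$ it chooses, with reward $1$. At $c_{uv}$, the action \emph{toss} pays $1$ and leads to $u$ or $v$ with equal probability. The action \emph{low} pays $0$ and leads to $u$. The Rabin pairs are $(\{v\},\{c_{uv}:u<v\})$ for $2\le v\le r$.

Always playing \emph{low} wins: if $v$ is largest such that some $c_{uv}$ recurs, then $v$ does not recur. Also $V^*\equiv H$. The action \emph{low} has gap $1$, and all other gaps are $0$.

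Take a winning $\varepsilon$-optimal strategy with $m$ memory states. Let $X$ be the set of $x$ for which $(c_{uv},x)$ is reachable from $S\times\{x_0\}$. It does not depend on $u,v$. For $x\in M$ put $L(x)=\max_{u<v}w(c_{uv},x)$. Then $L(x_0)\le\varepsilon$ and $w(u,y)=\gamma L(\rho(u,y))$.

For $x\in X$ and $u<v$, put $y=\rho(c_{uv},x)$ and call $\rho(u,y)$ and $\rho(v,y)$ the \emph{outcomes} of $(x,u,v)$. Suppose $L(x)<1$. By \eqref{eq:loss}, some allowed action at $(c_{uv},x)$ has $q$-value at most $L(x)$, and it must be \emph{toss}. So both outcomes lie in $X$, and
\begin{equation}\label{eq:outcomes}
L(\rho(u,y))+L(\rho(v,y))\le2L(x)/\gamma^2.
\end{equation}

\emph{Step 1: one threshold.} Fix $\theta\in[\varepsilon,1)$ and let $X_\theta=\{x\in X:L(x)\le\theta\}$, which contains $x_0$. We claim that there is $x\in X_\theta$ such that, for all $u<v$, some outcome of $(x,u,v)$ lies outside $X_\theta$. Otherwise, starting from a suitable $(c_{uv},x_0)$, the environment can always choose $u,v$ so that both outcomes stay in $X_\theta$. Then \emph{toss} is always allowed. A bottom strongly connected component of the resulting Markov chain contains the state $v$ whenever it contains $c_{uv}$. Its projection is losing, contrary to Lemma~\ref{lem:ec}.

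Fix such an $x$. By \eqref{eq:outcomes}, for all $u<v$ some outcome has its $L$-value in $(\theta,8\theta]$. In particular,
\begin{equation}\label{eq:hit}
L(X)\cap(\theta,8\theta]\ne\emptyset.
\end{equation}
Call $\theta$ \emph{separating} if $L(X)\cap(\theta,\theta/\gamma^2]=\emptyset$. In that case the outcome just found has value above $\theta/\gamma^2$. By \eqref{eq:outcomes}, the other outcome has value below $\theta/\gamma^2$, and hence at most $\theta$. So for separating $\theta$ and any $u<v$, one of the sets
\[
D_y(\theta)=\{j\in\{1,\dots,r\}:L(\rho(j,y))\in(\theta,8\theta]\},\qquad y\in M,
\]
contains exactly one of $u,v$.

\emph{Step 2: many thresholds.} Let $K=\lfloor\lambda/6\rfloor\ge\lambda/12$ and $a_i=64^i\varepsilon$ for $0\le i<K$. The \emph{blocks} $(a_i,64a_i]$ are disjoint subsets of $(\varepsilon,1]$. Each meets $L(X)$ by \eqref{eq:hit}, so $m\ge\lambda/12$. Call block $i$ \emph{good} if $[a_i,8a_i]$ contains a separating threshold $\theta_i$. Let $K'$ be the number of good blocks.

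Suppose $K'\le K/2$. If block $i$ is not good, then $L(X)$ meets $(\theta,\theta/\gamma^2]$ for each $\theta=a_i\gamma^{-2j}\le8a_i$ with integer $j\ge0$. These intervals are disjoint and lie in the block. Since $\log(1/\gamma)\le2(1-\gamma)$, there are at least $3/(2\log(1/\gamma))\ge3H/4$ of them. Hence $m\ge3HK/8\ge H\lambda/32$.

Suppose $K'>K/2$. For a good block $i$ put $\nu_{y,i}=|D_y(\theta_i)|/r$. A uniformly random element of $\{1,\dots,r\}$ is determined by its memberships in the sets $D_y(\theta_i)$, $y\in M$. Entropy is subadditive, and an indicator with mean $\nu$ has entropy at most $f(\nu)=\nu\log(e/\nu)$. Therefore $\log r\le\sum_yf(\nu_{y,i})$.

For fixed $y$ the sets $D_y(\theta_i)$ are disjoint, because $(\theta_i,8\theta_i]$ lies in block $i$. So $\sum_i\nu_{y,i}\le1$. As $f$ is concave and increasing on $[0,1]$, summing over good blocks yields
\[
K'\log r\le mK'f(1/K')=m\log(eK')\le m\log\lambda.
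\]
Hence $m\ge\lambda\log n/(72\log\lambda)$.

In both cases $m\ge\frac\lambda{72}\max\{1,\min\{H,\log n/\log\lambda\}\}$, which implies the lemma. \qed
\end{proof}

The two lemmas combine as follows.

\begin{theorem}\label{thm:worst}
Let $0<\varepsilon\le1$ and $\Lambda=\log(4H/\varepsilon)$. Every game with at most $n$ states satisfies $\mem(\varepsilon)=O(n+\Lambda)$ and
\[
\mem(\varepsilon)=O\Bigl(\Lambda\min\Bigl\{H,\;1+\frac{\log n}{\log\Lambda}\Bigr\}\Bigr).
\]
If $n\ge3$, $\gamma\ge1/2$ and $\varepsilon\le\min\{1-\gamma,1/64\}$, then $\Lambda=\Theta(\log(1/\varepsilon))$, and some such game attains the displayed bound up to a constant factor. All implied constants are absolute.
\end{theorem}
\begin{proof}
We have $J(\varepsilon)=\Theta(\Lambda)$, so \eqref{eq:additive} gives the first bound. Lemma~\ref{lem:counter} with $k=3$, $z=3/2$ and $b=J=J(\varepsilon)$ gives $O(\Lambda(1+\log n/\log\Lambda))$. The bound $O(H\Lambda)$ comes from a step counter as in \cite{wt}: playing optimally for $N=\lceil H\ln(H/\varepsilon)\rceil$ steps and then following $\omega$ loses at most $\gamma^NH\le\varepsilon$. Finally, $\varepsilon\le1-\gamma$ means $H\le1/\varepsilon$, and Lemma~\ref{lem:worst} gives the lower bound. \qed
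\end{proof}

\section{Near-Optimal Winning Strategies with Bounded Memory}\label{sec:bounded}

We now fix a game and let $\varepsilon$ tend to $0$. Two kinds of transition can tell the system when to commit. It may itself cause, with tiny probability, a transition that its chosen optimal action cannot produce. Or it may see a transition that proves the environment has made a mistake. We show that unbounded memory is needed exactly when optimal play cannot avoid a losing region in which the environment can withhold both signals.

\paragraph{Traps.}
A system state $s$ is \emph{opaque} if $\Post(s,a)=\Post(s)$ for all $a\in A^*(s)$. An action $a$ at an environment state $s$ is \emph{covert} if $\Post(s,a)\subseteq\Post^*(s)$.

\begin{definition}
A \emph{trap} is a nonempty losing set $C$ whose system states are all opaque, and for which one can choose a nonempty set $B(s)$ of covert actions at each $s\in C\cap S_e$ so that $C$ is closed and strongly connected under the following edges: from $s\in S_s$ to $\Post(s)$, and from $s\in S_e$ to $\bigcup_{a\in B(s)}\Post(s,a)$.
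\end{definition}

Let $Y_0$ be the union of all traps. Put $Y=\bigcup_jY_j$, where
\begin{equation}\label{eq:Y}
\begin{split}
Y_{j+1}=Y_j&\cup\{s\in S_e:\Post^*(s)\cap Y_j\ne\emptyset\}\\
&\cup\{s\in S_s:\Post(s,a)\cap Y_j\ne\emptyset\text{ for all }a\in A^*(s)\}.
\end{split}
\end{equation}

\paragraph{Sufficiency of avoiding traps.}

\begin{lemma}\label{lem:bounded}
If $I\cap Y=\emptyset$, then $\mem(\varepsilon)\le7n+3J(\eta)$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Each system state $s\notin Y$ has an optimal action whose support avoids $Y$. If that support is all of $\Post(s)$, then every action at $s$ avoids $Y$. So we can choose optimal actions $\pi(s)$, $s\in S_s$, such that for $s\notin Y$ the set $\Post(s,\pi(s))$ avoids $Y$, and equals $\Post(s)$ only if $s$ is opaque. Put $N(s)=\Post(s,\pi(s))$ for $s\in S_s$, $N(s)=\Post^*(s)$ for $s\in S_e$, and $N(\bot)=S$. For every state $s\notin Y$ we have $N(s)\cap Y=\emptyset$.

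By Lemma~\ref{lem:counter} and \eqref{eq:additive}, there is an $\eta$-optimal strategy $\tau$ that is winning from every state and has at most $6n+3J(\eta)-5$ memory states. Add the $n+1$ memory states $S\cup\{\bot\}$, with $\bot$ initial. For a new memory state $x$, call $(s,x)$ \emph{quiet} if $s\in N(x)$. At a quiet pair, update to $s$. If $s\in S_s$, play $\pi(s)$ with probability $1-\xi$ and a uniformly random action with probability $\xi$. At the other new pairs, hand over to $\tau$.

\emph{Winning.} Let $\xi>0$, and consider an end component reachable from $I\times\{\bot\}$. If it lies in the copy of $\tau$, its projection is winning. Otherwise it consists of quiet pairs and is reached through quiet pairs, so its projection $C$ avoids $Y$. Every transition it uses from a state $s$ leads into $N(s)$. At a system state all actions are allowed, so $\Post(s)=N(s)$ and $s$ is opaque. At an environment state every action used is covert. If $C$ were losing, these actions would make it a trap, contrary to $C\cap Y=\emptyset$.

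\emph{Loss.} Let $\xi=0$, and let $\mu\ge0$ be the largest loss at a quiet pair. From a quiet pair, the action $\pi(s)$ and the optimal environment actions lead only to quiet pairs. Their $q$-values are at most $\gamma\mu$. Any other environment action has gap at most $-\eta$, and the loss at a hand-over is at most $\eta$. Its $q$-value is therefore at most $-\eta+\gamma\max\{\mu,\eta\}\le\gamma\mu$. By \eqref{eq:loss}, $\mu\le\gamma\mu$, so $\mu=0$. By continuity the strategy is $\varepsilon$-optimal for small $\xi>0$. \qed
\end{proof}

Only the number $\xi$ in this strategy depends on $\varepsilon$.

\paragraph{Necessity of avoiding traps.}
Fix any strategy $\sigma$ with $m$ memory states. Call a pair \emph{cheap} if its loss is below $\delta$. At a cheap system pair, \eqref{eq:loss} gives an allowed action $\alpha(s,x)$ with $q(s,x,\alpha(s,x))\le w(s,x)$. Since $w\ge0$, its gap is below $\delta$, so it is optimal.

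A \emph{tight edge} leads from a cheap pair $(s,x)$ to $(s',\rho(s,x))$, where $s'\in\Post(s,\alpha(s,x))$ if $s\in S_s$, and $s'\in\Post^*(s)$ if $s\in S_e$. Tight edges are edges of $G_\sigma$.

\begin{lemma}\label{lem:cheap}
If $w(s_0,x_0)<\delta(\gamma p)^{nm}$, then every pair reachable from $(s_0,x_0)$ along tight edges is cheap.
\end{lemma}
\begin{proof}
A tight edge comes from an action of gap $0$ whose $q$-value is at most $w(s,x)$. Hence $w(s,x)\ge\gamma p\,w(s',\rho(s,x))$. Apply this along a shortest path of tight edges, which has fewer than $nm$ edges. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
If $I\cap Y\ne\emptyset$ and $\sigma$ is winning and $\varepsilon$-optimal, then $\varepsilon\ge\delta(\gamma p)^{nm}$.
\end{lemma}
\begin{proof}
Suppose not. Take $s_0\in I\cap Y$, and let $Z$ be the set of pairs reachable from $(s_0,x_0)$ along tight edges. They are all cheap by Lemma~\ref{lem:cheap}. By \eqref{eq:Y}, a pair of $Z$ with state in $Y_{j+1}\setminus Y_j$ has a tight edge to a pair with state in $Y_j$. So $Z'=Z\cap(C\times M)$ is nonempty for some trap $C$.

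Let the environment play uniformly on $B(s)$ in $C$. These actions are covert, so the resulting edges from environment pairs of $Z'$ are tight. At a system pair of $Z'$, opacity gives $\Post(s,\alpha(s,x))=\Post(s)$. Thus every state of $\Post(s)$ has positive probability, and all these edges are tight as well. It follows that $Z'$ is closed in the resulting Markov chain.

A bottom strongly connected component in $Z'$ is a reachable end component of $G_\sigma$. Its projection is closed under the edges of the trap, and so equals $C$. This contradicts Lemma~\ref{lem:ec}. \qed
\end{proof}

\paragraph{Composing two strategies.}
When all states are initial, running two strategies in succession adds their memory sizes and, up to a constant, multiplies their losses.

\begin{lemma}\label{lem:compose}
If $I=S$ and $0<\varepsilon_1,\varepsilon_2\le\delta$, then
$\mem(2\varepsilon_1\varepsilon_2/\delta)\le\mem(\varepsilon_1)+\mem(\varepsilon_2)$.
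\end{lemma}
\begin{proof}
Let $\sigma_i$ be winning and $\varepsilon_i$-optimal, with memory $M_i$ of size $\mem(\varepsilon_i)$. Let $w$, $q$, $\alpha$ and cheapness refer to $\sigma_1$. The new strategy starts with the initial memory of $\sigma_1$. At a cheap pair it updates as $\sigma_1$ does. At a cheap system pair it plays $\alpha(s,x)$ with probability $1-\xi$ and samples from $\sigma_1(s,x)$ with probability $\xi$. At the other pairs of $S\times M_1$ it hands over to $\sigma_2$.

For $\xi>0$, the allowed actions at cheap pairs are exactly those of $\sigma_1$. So every reachable end component corresponds to a reachable end component of $G_{\sigma_1}$ or, because $I=S$, of $G_{\sigma_2}$. The new strategy is therefore winning.

Let $w'$ and $q'$ refer to the new strategy with $\xi=0$. Put $\beta=\varepsilon_2/\delta\le1$ and $\mu=\max_{S\times M_1}(w'-\beta w)$. At a pair that is not cheap, $w'\le\varepsilon_2\le\beta w$. At a cheap pair, let $a$ be $\alpha(s,x)$ if $s\in S_s$, and any action if $s\in S_e$. Then $g(s,a)\le0$, so $g(s,a)\le\beta g(s,a)$ and
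\[
q'(s,x,a)\le\beta q(s,x,a)+\gamma\mu\le\beta w(s,x)+\gamma\mu.
\]
Thus $\mu\le\max\{0,\gamma\mu\}$, and so $\mu\le0$. The initial losses are at most $\varepsilon_1\varepsilon_2/\delta$ for $\xi=0$, and at most twice that for small $\xi>0$. \qed
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
The function $\mem$ is bounded if and only if $I\cap Y=\emptyset$. More precisely:
\begin{enumerate}
\item If $I\cap Y=\emptyset$, then $\mem(\varepsilon)\le7n+3\lceil\log_{3/2}(2H^3/\eta)\rceil$ for all $\varepsilon>0$.
\item If $I\cap Y\ne\emptyset$, then as $\varepsilon\to0$ with the game fixed,
\[
\frac{\log(\delta/\varepsilon)}{n\log(1/(\gamma p))}\le\mem(\varepsilon)\le(3+o(1))\log(1/\varepsilon).
\]
\item If $I=S$, then $\mem(\varepsilon)/\log(1/\varepsilon)$ converges as $\varepsilon\to0$ to some $\kappa\in[0,3]$. Moreover, $\kappa>0$ if and only if the game has a trap.
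\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 is Lemma~\ref{lem:bounded}, and the lower bound in part~2 is Lemma~\ref{lem:lower}.

For the upper bound, fix $z\in(1,2)$ and choose $k$ with $z+z^{1-k}\le2$. For small $\varepsilon$, Lemma~\ref{lem:counter} with $b=n$ gives
\[
\mem(\varepsilon)\le3\lceil\log_z(2H^3/\varepsilon)\rceil+2kn.
\]
So $\limsup_{\varepsilon\to0}\mem(\varepsilon)/\log(1/\varepsilon)\le3/\log z$ in every game. Let $z\to2$.

For part~3, the sequence $m_j=\mem(\delta2^{-j-1})$ is subadditive by Lemma~\ref{lem:compose}. By Fekete's lemma, $m_j/j$ converges. Since $\mem$ is monotone, $\mem(\varepsilon)/\log(1/\varepsilon)$ has the same limit. The remaining claims follow from parts~1 and~2, as $Y\ne\emptyset$ exactly when there is a trap. \qed
\end{proof}

In the first game of the introduction neither state is opaque, so there is no trap. In the second, $\{u,v\}$ is a trap.

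\paragraph{Size of the bounded memory.}
Both terms in part~1 are needed.

\begin{proposition}\label{prop:tight}
Let $r\ge1$ be an integer and $0<\eta_0\le1/2$. There is a game without traps, with $n=2r+3$, $\gamma=1/2$ and $\eta=\eta_0$, in which
\[
\sup_\varepsilon\mem(\varepsilon)\ge\max\bigl\{r,\;(\log(1/\eta)-1)/12\bigr\}.
\]
\end{proposition}
\begin{proof}
There is one system state $c$. The environment states are $h$, an absorbing state $o$, and $e_i,f_i$ for $1\le i\le r$. All states are initial. The actions are as follows.
\begin{itemize}
\item At $c$, \emph{toss} leads uniformly to $\{c,h\}$, and \emph{stay} leads to $c$.
\item At $h$, the environment chooses any $e_i$. Each $f_i$ leads to $c$.
\item At $e_i$, \emph{spread} leads uniformly to $\{o\}\cup\{f_j:j\ne i\}$, and \emph{aim} leads to $f_i$.
\end{itemize}
The action \emph{stay} pays $0$, \emph{aim} pays $1/2+\eta_0$, and all others pay $1/2$. Thus $V^*\equiv1$, $\delta=1/2$ and $\eta=\eta_0$. The only Rabin pair is $(E,S\setminus E)$ with $E=\{f_1,\dots,f_r\}$. Always playing \emph{stay} wins. A trap would have to enter some $f_j$. Since \emph{aim} is not covert, it would use \emph{spread} and contain $o$, contradicting strong connectivity. So there is no trap, and $m=\sup_\varepsilon\mem(\varepsilon)$ is finite.

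Take a winning $\varepsilon$-optimal strategy with $m$ memory states, where $\varepsilon<\min\{\eta,\delta(\gamma p)^{nm}\}$. Let $Z$ be the set of pairs reachable from $(c,x_0)$ along tight edges. They are cheap by Lemma~\ref{lem:cheap}. Fix $i$, and let the environment always choose $e_i$ and \emph{aim}. Then some pair that is not cheap is reachable from $(c,x_0)$. Otherwise \emph{toss} would always be allowed, and $f_i$ would recur almost surely.

In this Markov chain, every edge from a cheap pair is tight except those from $e_i$ to $f_i$. So there is $(e_i,x)\in Z$ such that $y_i=\rho(e_i,x)$ satisfies $(f_i,y_i)\notin Z$. Because \emph{spread} is optimal, $(f_j,y_i)\in Z$ for all $j\ne i$. Hence $y_1,\dots,y_r$ are distinct, and $m\ge r$.

The chain uses only the states $c,h,e_i,f_i$. A shortest path to a pair that is not cheap therefore has fewer than $4m$ edges. Along each of them, \eqref{eq:loss} shows that a loss $w$ is followed by a loss of at most $4(w+\eta)$. The initial loss is below $\eta$, so the loss after $j$ edges is at most $8^j\eta$. Thus $8^{4m}\eta\ge1/2$. \qed
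\end{proof}

\paragraph{Deciding the condition.}
Algorithm~\ref{alg} applies the usual end-component refinement for Streett objectives. Let $\mathcal N$ be the MDP on $S$ that has the covert actions at environment states, one optimal action at each opaque state, and no action elsewhere. The traps are exactly the losing state sets of end components of $\mathcal N$.

\begin{algorithm}[t]
\caption{Test for bounded memory.}\label{alg}
\begin{algorithmic}[1]
\Require A game and the optimal actions $A^*(s)$ of both players.
\State $Y_0\gets\emptyset$; $\mathcal L\gets$ the state sets of the maximal end components of $\mathcal N$.
\While{$\mathcal L\ne\emptyset$}
\State Remove some $C$ from $\mathcal L$.
\If{$C\cap E_i=\emptyset$ and $C\cap F_i\ne\emptyset$ for some $i$}
\State Add to $\mathcal L$ the maximal end components of $\mathcal N$ inside $C\setminus F_i$.
\Else
\State $Y_0\gets Y_0\cup C$.
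\EndIf
\EndWhile
\State Compute $Y$ by \eqref{eq:Y} and \Return whether $I\cap Y=\emptyset$.
\end{algorithmic}
\end{algorithm}

Every set added to $Y_0$ is a trap. If $C\cap E_i=\emptyset$, no losing subset of $C$ meets $F_i$, so no trap is discarded. The sets in $\mathcal L$ are disjoint, and their union shrinks in each iteration. There are thus at most $n$ iterations, each taking polynomial time \cite{alfaro}.

\begin{remark}\label{rem:model}
The lower bounds depend on the memory reading only states. If the update may also read the action just played, two memory states suffice for every game and every $\varepsilon$. In the first, play a fixed optimal action $\pi(s)$ with probability $1-\xi$ and a uniformly random action otherwise. After any action other than $\pi(s)$, move to the second and follow $\omega$. An end component in the first memory state has no branching state, so the strategy wins by the argument of Lemma~\ref{lem:ec}. Its loss tends to $0$ with $\xi$.
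\end{remark}

\begin{remark}
In the game of Proposition~\ref{prop:tight}, the only system state is opaque. The strategy of Lemma~\ref{lem:bounded} therefore has the same edges for $\xi=0$ as for $\xi>0$, and for $\xi=0$ it is both winning and exactly optimal. A memoryless optimal strategy must allow \emph{toss}, and it loses. So Theorem~1 of \cite{wt}, that memoryless strategies suffice for exact optimality, fails as stated. The reason is that an optimal strategy with memory may take suboptimal actions after a mistake by the environment. We do not use that theorem, and Theorem~3 of \cite{wt} is unaffected.
\end{remark}

\section{Conclusion}

For strategies whose memory is updated deterministically from states, near-optimal almost-sure winning needs either boundedly many or $\Theta(\log(1/\varepsilon))$ memory states. The second case arises exactly when the environment can force optimal play into a trap with positive probability. We also determined the worst-case memory up to a constant factor for $\gamma\ge1/2$ and $\varepsilon\le\min\{1-\gamma,1/64\}$. We leave open how to compute $\kappa$, and whether this limit exists when only some states are initial.

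\end{document}
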